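\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rf}{R_{\mathrm{f}}}
\newcommand{\BE}{\mathrm{B}_{\mathrm{ERM}}}
\newcommand{\BP}{\mathrm{B}_{\mathrm{PR}}}
\newcommand{\eE}{\hat\eps_{\mathrm{ERM}}}
\newcommand{\eI}{\hat\eps_{ig}}
\newcommand{\eU}{\hat\eps_{u}}

\title{On the Worst-Case Capacity of the Privileged ERM Loss Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privileged ERM fits a classifier from a class of VC dimension $d$ together with a correcting function from a class of VC dimension $d^*$. We study the largest VC dimension $U(d,d^*)$ that its loss class can have. This is also the largest VC dimension of the pairwise unions of two such classes. \citet{SS23} proved that $U(d,d)\ge 3d$ and $U(d,d^*)\le 13.78(d+d^*+1)$, and the classical counting argument gives $U(d,d)\le 9.09d$. We show that $U(d,d)/d$ converges to a limit between $6.03$ and $8.39$, and that half of this limit is the optimal constant $C^*$ in the inequality $U(d,d^*)\le C^*(d+d^*)$. Our main tool is an asymptotically lossless reduction from realizing all labelings to realizing a random labeling, which gives a variational formula for $C^*$. We also show that a privileged class of arbitrarily small relative capacity can double the VC dimension, and we determine the excess over $2d$ up to a logarithmic factor. Finally, we prove that the generalization bound of Privileged ERM can be smaller than that of standard ERM if and only if $d^*<d$.
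\end{abstract}

\section{INTRODUCTION}

A supervised learner often knows more about its training examples than it will know about the examples on which it is tested. For instance, an archive of diagnosed cases may contain laboratory results that arrive too late to help with a new case. \citet{VV09} formalized this situation as \emph{Learning Using Privileged Information}. A basic method for it is the Privileged ERM algorithm of \citet{PV10}. It selects a classifier from a class $\cH$, jointly with a function from a class $\Phi$ that reads the privileged information and marks training examples to be disregarded.

The guarantees for this algorithm depend on the VC dimension of the joint loss class. Let $U(d,d^*)$ be its largest possible value when $\VC(\cH)=d$ and $\VC(\Phi)=d^*$. \citet{SS23} refuted the claim that the two dimensions simply add, by showing that $U(d,d)\ge3d$. They complemented this with the bound $U(d,d^*)\le 4\log_2(4e)(d+d^*+1)$. A direct use of Sauer's lemma gives a smaller constant, and the best bounds that we are aware of for equal dimensions are
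\[
3d\le U(d,d)\le 9.09\,d.
\]

In this work, we improve both sides. We prove that $U(d,d)>6.03d$ for all large $d$, and that $U(d,d^*)\le4.192(d+d^*)$ for all $d$ and $d^*$. We identify the optimal constant in the second inequality as the value of an average-case problem, in which one only needs to represent a labeling with independent labels at a small expected cost. The difficulty is that shattering tolerates no exceptional labelings, while adding the exceptions to a class can increase its VC dimension by a constant factor. We overcome this by letting each of the two classes compensate for the exceptions that the other one absorbs.

The same reduction applies when the privileged class is small. If $d^*=\kappa d$ for a fixed $\kappa\in(0,1]$ and $d$ is large, then $U(d,d^*)/d$ lies between $2+\Omega(\sqrt\kappa)$ and $2+O(\sqrt{\kappa\log(2/\kappa)})$. Hence the worst-case increase in capacity tends to a factor of exactly two as $\kappa\to0$. Lastly, we revisit the comparison of generalization bounds in \citet{SS23}, and replace their necessary condition $d^*\le 2.25d+o(1)$ by the sharp condition $d^*<d$.

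\section{RELATED WORK}

Privileged learning originates in \citet{VV09}, and its ERM formulation in \citet{PV10}. The work closest to ours is \citet{SS23}, whose setting we adopt. Their lower bound places copies of a three-point example on disjoint domains. We use such products as well. However, a product of examples only preserves their ratio of dimensions, whereas our reduction turns an expected cost into a worst-case dimension.

The VC dimension of pairwise unions and intersections is a classical topic \citep[see][Chapter 4]{Dud99}. The standard upper bound multiplies the two growth functions and applies the lemma of \citet{Sau72} to each. It shows that $n=U(d,d)$ satisfies $2^n\le(\sum_{i\le d}\binom ni)^2$, which gives the constant $9.09$. In \citet{BEHW89} and \citet{VW09}, this method is applied to unions of $k$ sets. In \citet{Rey06}, classes of dimension $d$ whose $k$-fold union has dimension $\frac85kd$ are constructed for suitable $k$ and $d$. In \citet{EA07}, the order $dk\log k$ is shown to be attained, and \citet{CMK19} attain it with half-spaces. These last two works concern the growth in $k$, while our question is the constant for $k=2$.

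Two of our ingredients come from other areas. Passing from product distributions to individual inputs by a random permutation is the robustification technique of \citet{Ahl86}. The walk through a sign matrix in Appendix~\ref{app:small} is adapted from the description by \citet{RA01} of the oriented matroids of \citet{LW81}. We prove all the properties of these tools that we need.

\section{PRELIMINARIES AND SETTING}

Let $\cH\subseteq\{0,1\}^{\cX}$ and $\Phi\subseteq\{0,1\}^{\cX^*}$ have finite VC dimensions $d,d^*\ge1$. A training example is a triplet $(x,x^*,y)\in\cX\times\cX^*\times\{0,1\}$. Under the zero-one loss, Privileged ERM returns a pair $(\hat h,\hat\phi)\in\cH\times\Phi$ minimizing the sample average of
\[
f_{(h,\phi)}(x,x^*,y):=\max\{\mathbf 1[h(x)\ne y],\ \phi(x^*)\}.
\]
Let $\cF_{(\cH,\Phi)}$ be the class of these functions. Then $U(d,d^*)$ is the maximum of $\VC(\cF_{(\cH,\Phi)})$ over all domains and all classes with the given dimensions.

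It is convenient to work with families of subsets of a finite set $V$. The \emph{trace} of a set $a$ on $T\subseteq V$ is $a\cap T$. A pair of families $(\cA,\cB)$ \emph{covers} $s\subseteq V$ if $s=a\cup b$ for some $a\in\cA$ and $b\in\cB$. The pair is \emph{complete} if it covers every subset of $V$. Both families of a complete pair contain $\emptyset$. We will use several times the fact that adding one set to a family raises its VC dimension by at most one.

\begin{lemma}\label{lem:sets}
$U(d,d^*)$ is the largest $n$ for which there is a complete pair $(\cA,\cB)$ on $n$ points with $\VC(\cA)\le d$ and $\VC(\cB)\le d^*$.
\end{lemma}
\begin{proof}
Given $n$ examples shattered by $\cF_{(\cH,\Phi)}$, let $\cA$ consist of the sets $\{i: h(x_i)\ne y_i\}$ and $\cB$ of the sets $\{i:\phi(x_i^*)=1\}$. This pair is complete. If $\cA$ shatters a set of indices, then the corresponding $x_i$ are distinct and are shattered by $\cH$. Thus $\VC(\cA)\le d$, and likewise $\VC(\cB)\le d^*$.

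Conversely, given a complete pair on $[n]$, take $\cX=\cX^*=\mathbb N$ and let $\cH,\Phi$ consist of the indicators of the members of $\cA,\cB$. The examples $(i,i,0)$, $i\in[n]$, are shattered. They remain shattered as we add indicators of finite sets, one at a time, until the dimensions equal $d$ and $d^*$.
\end{proof}

By the lemma of \citet{Sau72}, the number of traces of a family of VC dimension at most $d$ on a set of $n$ points is at most
\begin{equation}\label{eq:sauer}
\sum_{i\le d}\binom ni\le z^{-d}(1+z)^n\qquad\text{for every }z\in(0,1].
\end{equation}
For $\theta\in[0,1]$, let $\mu_\theta$ be the distribution of a random subset that contains each point independently with probability $\theta$. For a family $\cA$ on $V$, its \emph{power} $\cA^W$ is the family on $W$ disjoint copies of $V$ consisting of the sets whose trace on every copy belongs to $\cA$.

\section{VC-DIMENSION ANALYSIS}

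Our main result improves Theorems 4.1 and 4.2 of \citet{SS23}.

\begin{theorem}\label{thm:main}
The limit $C^*:=\lim_{d\to\infty}U(d,d)/(2d)$ exists. It is the smallest constant such that
\[
\VC(\cF_{(\cH,\Phi)})\le C^*(d+d^*)
\]
for all classes with $\VC(\cH)=d\ge1$ and $\VC(\Phi)=d^*\ge1$. Moreover,
\[
3.017<\frac{175}{58}\le C^*\le 4.192 .
\]
In particular, for every sufficiently large $d$ there are classes with $\VC(\cH)=\VC(\Phi)=d$ and $\VC(\cF_{(\cH,\Phi)})>6.03d$.
\end{theorem}

To prove the theorem, we need a way to charge VC dimension to individual sets, so that it can be averaged. Call $c:2^V\to[0,\infty)$ a \emph{cost} if every $T\subseteq V$ has a \emph{witness}: a set $\sigma\subseteq T$ such that $c(a)\ge|T|$ whenever $a\cap T=\sigma$. For example, $|a|$ and $|V\setminus a|$ are costs, with witnesses $T$ and $\emptyset$ respectively.

\begin{lemma}\label{lem:cost}
Costs have the following properties.
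\begin{enumerate}
\item[(i)] If $c$ is a cost and $t\ge0$, then $\VC(\{a:c(a)\le t\})\le t$.
\item[(ii)] If $c$ takes non-negative integer values and $\VC(\{a:c(a)\le k\})\le k$ for all integers $k\ge0$, then $c$ is a cost.
\item[(iii)] If $c_i$ are costs on disjoint sets $V_i$, then $a\mapsto\sum_ic_i(a\cap V_i)$ is a cost on their union.
\item[(iv)] Suppose that $\emptyset\in\cA$ and $\VC(\cA)\le t\le|V|$. Let $c_{\cA,t}$ equal $0$ on $\emptyset$, equal $t$ on the other members of $\cA$, and equal $|V|$ elsewhere. Then $c_{\cA,t}$ is a cost.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $T$ is shattered, then its witness is the trace of some $a$ with $c(a)\le t$, so $|T|\le t$. (ii) For $T\ne\emptyset$, take as witness a trace that is missing from $\{a:c(a)\le|T|-1\}$. (iii) Take the union of the witnesses of the sets $T\cap V_i$. (iv) If $|T|\le t$, take $\sigma=T$. Otherwise, take a trace that is missing from $\cA$.
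\end{proof}

The union of two families of dimension $d$ can have dimension $2d+1$ \citep[Lemma 4.3]{SS23}. For high powers, in contrast, taking a union has a negligible effect.

\begin{lemma}\label{lem:powers}
Let $\cA_1,\dots,\cA_N$ be families on $V$ of VC dimension at most $t$, where $t\ge0$. Then
\[
\VC(\cA_1^W\cup\dots\cup\cA_N^W)\le tW+N|V|.
\]
\end{lemma}
\begin{proof}
A set $T$ with $|T|>tW+N|V|$ has more than $t$ points in at least $N$ of the copies of $V$. On the part of $T$ in the $r$'th such copy, prescribe a trace that is missing from $\cA_r$. A subset of $T$ obeying these $N$ prescriptions is not a trace of any $\cA_r^W$.
\end{proof}

A \emph{scheme} of length $L$ consists of two costs $c,c^*$ on $[L]$ and a decomposition $s=a(s)\cup b(s)$ of each $s\subseteq[L]$. Its \emph{rates} at $\theta$ are
\[
\tfrac1L\,\E_{s\sim\mu_\theta}[c(a(s))]\qquad\text{and}\qquad\tfrac1L\,\E_{s\sim\mu_\theta}[c^*(b(s))].
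\]
By Lemma~\ref{lem:cost}(iii), schemes can be \emph{juxtaposed}, that is, placed on disjoint sets with their costs added. The resulting rates are the averages of the original rates, weighted by length.

Let $\alpha,\beta\in(0,1)$. We say that $(\alpha,\beta)$ is \emph{attainable} if for every $\eps>0$ and all sufficiently large $n$, some complete pair on $n$ points has VC dimensions at most $(\alpha+\eps)n$ and $(\beta+\eps)n$. We say that it is \emph{attainable on average} if for every $\eps>0$ and $\theta\in[0,1]$, some scheme has rates at most $\alpha+\eps$ and $\beta+\eps$ at $\theta$. Note that the scheme may depend on $\theta$.

\begin{theorem}\label{thm:reduction}
A pair $(\alpha,\beta)$ is attainable if and only if it is attainable on average.
\end{theorem}
\begin{proof}
A complete pair $(\cA,\cB)$ on $n$ points, with the costs $c_{\cA,\VC(\cA)}$ and $c_{\cB,\VC(\cB)}$, gives a scheme whose rates at every $\theta$ are at most $\VC(\cA)/n$ and $\VC(\cB)/n$. This proves one direction.

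For the other direction, fix $\eps>0$ such that $\alpha':=\alpha+4\eps$ and $\beta':=\beta+4\eps$ are smaller than $1$. Set $\eta:=\eps\beta'$.

\medskip\noindent\emph{Step 1: covering most sets of every size.}
The rates of a scheme are continuous in $\theta$. By compactness, there are finitely many schemes, indexed by $j\in[J]$, such that at every $\theta$ one of them has rates below $\alpha+\eps$ and $\beta+\eps$. Let $q\ge1/\eps$ be a common multiple of their lengths. Juxtapose copies of scheme $j$ on $q$ points, denote the resulting costs by $c_j,c_j^*$, and define
\[
\mathcal P_j:=\{a:c_j(a)\le(\alpha+2\eps)q\},\qquad \mathcal Q_j:=\{b:c_j^*(b)\le(\beta+2\eps)q\}.
\]
Under $\mu_\theta$, each of the two costs of the decomposition is a sum of independent bounded variables. By Hoeffding's inequality, there is $\xi>0$, independent of $q$ and $\theta$, such that for every $\theta$ some pair $(\mathcal P_j,\mathcal Q_j)$ fails to cover $s\sim\mu_\theta$ with probability at most $2e^{-\xi q}$.

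Let $W:=\lceil J/\eps\rceil$ and $L:=Wq$. On $L$ points, define
\[
\cA:=\{\emptyset\}\cup\bigcup_j\mathcal P_j^W,\qquad \cB:=\{\emptyset\}\cup\bigcup_j\mathcal Q_j^W.
\]
By Lemmas~\ref{lem:cost}(i) and~\ref{lem:powers}, $\VC(\cA)\le(\alpha+2\eps)L+Jq+1\le\alpha'L$. Similarly, $\VC(\cB)\le\beta'L$. For every $\theta$, this pair fails to cover $s\sim\mu_\theta$ with probability at most $2We^{-\xi q}$.

Let $0\le k\le L$. Under $\mu_{k/L}$, the most likely size of $s$ is $k$, so this size has probability at least $1/(L+1)$. Hence the fraction of uncovered sets among the sets of size $k$ is at most $2W(Wq+1)e^{-\xi q}$. Fix $q$ so large that this is at most $\eta$.

Let $(\cA_r,\cB_r)$, $r\in[N]$, be the images of $(\cA,\cB)$ under the $N:=L!$ permutations of $[L]$. A random permutation maps a fixed set to a uniformly random set of the same size. Therefore,
\begin{equation}\label{eq:most}
\text{every $s\subseteq[L]$ is covered by $(\cA_r,\cB_r)$ for all but at most $\eta N$ indices $r$.}
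\end{equation}

\medskip\noindent\emph{Step 2: the two families.}
Let $M\ge N/\eps$ be an integer. Take $n=M^3L$ points, divided into $M$ \emph{groups}. Each group consists of $M$ \emph{windows}, and each window consists of $M$ \emph{blocks}, which are copies of $[L]$.

On a window, let $\cA^\circ:=\bigcup_r\cA_r^M$. By Lemma~\ref{lem:powers}, $\VC(\cA^\circ)\le(\alpha'+\eps)ML$. Let $\widehat\cA$ consist of the sets whose trace belongs to $\cA^\circ$ on all but at most $2\eps M^2$ windows. Suppose that $\widehat\cA$ shatters $T$. There are at most $2\eps M^2$ windows in which the part of $T$ is not shattered by $\cA^\circ$, since we can prescribe missing traces in all such windows at once. Thus,
\[
\VC(\widehat\cA)\le(\alpha'+\eps)n+2\eps M^2\cdot ML=(\alpha'+3\eps)n.
\]

On a group, let $\cB_r^\circ$ consist of the sets for which the sum of $c_{\cB_r,\beta'L}$ over the $M^2$ blocks is at most $\beta'LM^2$. By Lemma~\ref{lem:cost}, $\VC(\cB^\circ_r)\le\beta'LM^2$. Let $\widehat\cB:=\bigcup_r(\cB_r^\circ)^M$. By Lemma~\ref{lem:powers},
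\[
\VC(\widehat\cB)\le\beta'n+NM^2L\le(\beta'+\eps)n.
\]

\medskip\noindent\emph{Step 3: completeness.}
Let $s$ be any subset of the $n$ points. Averaging (\ref{eq:most}) over the blocks gives an index $r$ such that $(\cA_r,\cB_r)$ fails to cover the trace of $s$ on at most $\eta M^3$ blocks. Call these blocks \emph{bad}. In a group with $u$ bad blocks, \emph{reserve} any
\[
w:=\min\{M,\lceil u/(\beta'M)\rceil\}
\]
of its windows. Define $a$ and $b$ as follows.
\begin{itemize}
\item On a reserved window, $a$ agrees with $s$ and $b$ is empty.
\item On a bad block outside the reserved windows, $a$ is empty and $b$ agrees with $s$.
\item On every other block, $a$ and $b$ are members of $\cA_r$ and $\cB_r$ whose union is the trace of $s$.
\end{itemize}
Then $s=a\cup b$. Since $\emptyset\in\cA_r$, the trace of $a$ on each unreserved window belongs to $\cA_r^M$. The total number of reserved windows is at most $\eta M^3/(\beta'M)+M\le2\eps M^2$. Hence $a\in\widehat\cA$.

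In a group with $w=M$, the cost of $b$ is zero. In any other group $\beta'Mw\ge u$, so the cost of $b$ is at most
\[
\beta'L\cdot M(M-w)+uL\le\beta'LM^2.
\]
Hence $b\in(\cB_r^\circ)^M\subseteq\widehat\cB$.

We have obtained complete pairs with dimensions at most $(\alpha+7\eps)n$ and $(\beta+5\eps)n$ for $n=M^3L$ and all large $M$. For a general $n$, restrict the pair of the next such size to $n$ points. Since $(M+1)^3/M^3\to1$ and $\eps$ can be arbitrarily small, $(\alpha,\beta)$ is attainable.
\end{proof}

Let $\gamma(\theta)$ be the infimum, over all schemes, of the sum of the two rates at $\theta$, and let $\gamma^*:=\sup_\theta\gamma(\theta)$. We will see that $C^*=1/\gamma^*$. The next lemma provides the lower bound on $C^*$.

\begin{lemma}\label{lem:five}
$\gamma^*\le58/175$.
\end{lemma}
\begin{proof}
We give a scheme of length five. Write subsets of $[5]$ as strings, so that $134$ stands for $\{1,3,4\}$. Let $\cA_0=\cB_0=\{\emptyset\}$ and
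\begin{align*}
\cA_1&:=\cA_0\cup\{1,12,123,1234,12345\},&\cB_1&:=\cB_0\cup\{5,45,345,1345,2345\},\\
\cA_2&:=\cA_1\cup\{2,13,23,24,134,234,235,245\},&\cB_2&:=\cB_1\cup\{4,14,25,34,35,124,135\}.
\end{align*}
Let $\cA_3$ be $\cA_2$ together with the singleton $3$.

The family $\cA_1$ is a chain, so its VC dimension is one. If $i<j$ and $j\ge3$, then every member of $\cB_1$ that contains $i$ also contains $j$. In addition, no member contains both $1$ and $2$. Thus $\VC(\cB_1)=1$. The following table gives a missing trace on each triplet, showing that $\VC(\cA_2),\VC(\cB_2)\le2$, and consequently $\VC(\cA_3)\le3$.
\begin{center}
\begin{tabular}{lcccccccccc}
\toprule
Triplet&123&124&125&134&135&145&234&235&245&345\\
\midrule
Missing from $\cA_2$&3&4&5&14&15&15&4&5&5&5\\
Missing from $\cB_2$&123&12&2&1&13&1&23&23&2&3\\
\bottomrule
\end{tabular}
\end{center}
Let $c(a)$ be the least $k$ with $a\in\cA_k$, or $5$ if there is none. Define $c^*$ in the same way from the families $\cB_k$. These are costs by Lemma~\ref{lem:cost}(ii).

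Decompose each of the $27$ sets listed so far as the union of itself and $\emptyset$. Decompose the five remaining sets using $\cA_1$ and $\cB_1$:
\[
15=1\cup5,\quad125=12\cup5,\quad1235=123\cup5,\quad145=1\cup45,\quad1245=12\cup45.
\]
The total cost is $0$ for $\emptyset$ and $3$ for the singleton $3$. It is $1$ for ten sets, whose sizes are $1,1,2,2,3,3,4,4,4,5$, and it is $2$ for all other sets. For $\theta=1$ the expected total cost is $1$. For $\theta<1$ and $t:=\theta/(1-\theta)$, it equals $2-G(t)$, where
\[
G(t):=\frac{2+t+2t^2+2t^3+3t^4+t^5}{(1+t)^5}.
\]
We have
\begin{align*}
(1+t)^5(35G(t)-12)&=58-25t-50t^2-50t^3+45t^4+23t^5\\
&=(10t-9)^2+(t-1)^2(23t^3+91t^2+109t-23).
\end{align*}
The first expression is positive for $0\le t\le1/4$, and the second is non-negative for $t\ge1/4$. Therefore $G(t)\ge12/35$, and $\gamma(\theta)\le(2-12/35)/5=58/175$ for all $\theta$.
\end{proof}

We turn to the upper bound. The classical argument counts all pairs $(a,b)$. It can be improved because one of the two sets contains at least half of $a\cup b$, and on these points the other set is irrelevant.

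\begin{lemma}\label{lem:count}
For all $d\ge1$, $U(d,d)\le8.384d+1.6$.
\end{lemma}
\begin{proof}
Let $(\cA,\cB)$ be a complete pair on $n$ points with both dimensions at most $d$, and fix a decomposition $s=a(s)\cup b(s)$ of every set into members of $\cA$ and $\cB$. Let $\lambda:=12/11$, $z:=\lambda^2-1=23/121$ and $v:=2/15$. Give $s$ the weight $\lambda^{|s|}$. The total weight is $(1+\lambda)^n$.

Fix $b\in\cB$. A set $s$ with $b(s)=b$ is determined by the trace of $a(s)$ outside $b$. By (\ref{eq:sauer}), there are at most $z^{-d}\lambda^{2(n-|b|)}$ such sets. Those with $|s|\le2|b|$ have weight at most $\lambda^{2|b|}$ each, and so at most $z^{-d}\lambda^{2n}$ together. Also by (\ref{eq:sauer}), $|\cB|\le v^{-d}(1+v)^n$. Hence the sets with $|s|\le2|b(s)|$ have total weight at most $(zv)^{-d}(\lambda^2(1+v))^n$.

Every other set satisfies $|s|\le2|a(s)|$, and the same bound applies to these sets by symmetry. It follows that
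\[
\Big(\frac{1265}{816}\Big)^n=\Big(\frac{1+\lambda}{\lambda^2(1+v)}\Big)^n\le2(zv)^{-d}=2\Big(\frac{1815}{46}\Big)^d.
\]
Since $\ln(1265/816)>0.4384$ and $\ln(1815/46)<3.6753$, the claim follows from Lemma~\ref{lem:sets}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sets} and the first paragraph of the proof of Theorem~\ref{thm:reduction},
\begin{equation}\label{eq:gamma}
\gamma^*\cdot U(d,d^*)\le d+d^*\qquad\text{for all }d,d^*\ge1.
\end{equation}
Conversely, let $\gamma\in(\gamma^*,1)$. For each $\theta$, take a scheme whose rates sum to at most $\gamma$, and juxtapose it with a copy in which the roles of $(c,a)$ and $(c^*,b)$ are exchanged. Both rates of the result are at most $\gamma/2$. By Theorem~\ref{thm:reduction}, $(\gamma/2,\gamma/2)$ is attainable, and therefore $\liminf_dU(d,d)/(2d)\ge1/\gamma$.

By Lemma~\ref{lem:count}, this forces $\gamma^*\ge1/4.192$. Letting $\gamma$ decrease to $\gamma^*$ and using (\ref{eq:gamma}), we conclude that the limit exists and that
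\begin{equation}\label{eq:formula}
\frac1{C^*}=\gamma^*=\sup_{\theta\in[0,1]}\ \inf_{L,\,c,\,c^*}\ \frac1L\,\E_{s\sim\mu_\theta}\Big[\min_{a\cup b=s}\big(c(a)+c^*(b)\big)\Big],
\end{equation}
where $c,c^*$ range over costs on $[L]$. The inequality in the theorem is now (\ref{eq:gamma}), and no smaller constant is valid for $d=d^*\to\infty$. Finally, Lemma~\ref{lem:five} gives $C^*\ge175/58$.
\end{proof}

The same constant governs the two-fold union of a single class. If $(\cA,\cB)$ is complete on $n$ points with dimensions at most $d$, then $\cA^W\cup\cB^W$ has dimension at most $Wd+2n$ by Lemma~\ref{lem:powers}, and its two-fold union shatters $Wn$ points. Thus the supremum of the ratio between the dimension of a two-fold union and that of the original class is $2C^*\in(6.03,8.39)$.

Next, we consider a privileged class that is much smaller than $\cH$. The following theorem is proved in Appendix~\ref{app:small}.

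\begin{theorem}\label{thm:small}
For every $\kappa\in(0,1]$,
\[
\liminf_{d\to\infty}\frac{U(d,\lfloor\kappa d\rfloor)}{d}\ge2+\max\Big\{4\kappa,\ \tfrac23\sqrt\kappa\Big\}.
\]
In addition, for all $1\le d^*\le d$,
\[
U(d,d^*)\le2d+\sqrt{17\,d\,d^*\ln(23d/d^*)}.
\]
\end{theorem}

The upper bound here is the classical counting argument; the new part is the lower bound. It shows that no bound of the form $U(d,d^*)\le2d+Kd^*$ holds, however large the constant $K$ is.

\section{CAPACITY LIMITS OF PRIVILEGED ERM}

We now consider the generalization bounds compared in \citet{SS23}. Fix a sample of size $m$ and $\delta\in(0,1)$. Let $\eE$ be the smallest empirical error in $\cH$. Let $\eI$ be the fraction of examples with $\hat\phi(x^*)=1$, and let $\eU$ be the fraction with $\hat\phi(x^*)=0$ and $\hat h(x)\ne y$. Let $d_a$ be the VC dimension of the class of auxiliary losses $\mathbf 1[h(x)\ne y\wedge\phi(x^*)=0]$. With $\Rf(k):=(8k\log(m+1)+4\log(4/\delta))/m$, the bounds for standard ERM and for Privileged ERM are
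\begin{align*}
\BE&:=\eE+\sqrt{\eE\Rf(d)}+\Rf(d),\\
\BP&:=\eI+\eU+\sqrt{\eI\Rf(d^*)}+\sqrt{\eU\Rf(d_a)}+\Rf(d^*)+\Rf(d_a).
\end{align*}

The auxiliary loss equals $1-f_{(h,\phi)}(x,x^*,1-y)$, so $d_a=\VC(\cF_{(\cH,\Phi)})$. Theorems~\ref{thm:main} and~\ref{thm:small} therefore apply to $d_a$. In particular, $d_a$ can always be replaced by $4.192(d+d^*)$ in $\BP$.

\citet[Theorem 5.6]{SS23} give $d^*\le2.25d+o(1)$ as a necessary condition for $\BP\le\BE$. A short argument, independent of the previous section, locates the exact threshold. It is given in Appendix~\ref{app:limit}.

\begin{theorem}\label{thm:limit}
If $d^*\ge d$, then $\BP\ge\BE+\Rf(d^*)$ for every sample and every $\delta$. If $1\le d^*<d$, then there are classes of these dimensions and a distribution such that, for every fixed $\delta$, the probability that $\BP<\BE$ tends to one as $m\to\infty$.
\end{theorem}

\section{DISCUSSION}

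The loss class of Privileged ERM can have more than three times the combined capacity of its two components. Moreover, the bound $\BP$ can be favorable only when $d^*<d$, and even a small ratio $d^*/d$ allows the capacity of the loss class to exceed $2d$. These are statements about worst-case classes and about specific bounds. They do not rule out a benefit from privileged information on a particular problem.

Several questions remain open. Formula (\ref{eq:formula}) characterizes $C^*$, but we have not evaluated it, and we do not claim that either numerical bound is sharp. Any scheme that improves on Lemma~\ref{lem:five} immediately improves the lower bound, which makes a computer search over longer schemes a natural next step. In Theorem~\ref{thm:small}, a factor of order $\sqrt{\log(2/\kappa)}$ separates the second-order terms. Lastly, our lower bounds require $d$ to be very large, and the values of $U(d,d^*)$ for moderate dimensions are not addressed by our method.

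\appendix
\section{DEFERRED PROOFS}

\subsection{Proof Of The Bounds For A Small Privileged Class}\label{app:small}

We first show that the freedom to delete a single point from a random subset of $[L]$ can reduce its expected cost by an amount of order $\sqrt L$.

\begin{lemma}\label{lem:walk}
For every integer $L\ge64$, the pair $\big(\frac12-\frac1{3\sqrt L},\frac1L\big)$ is attainable on average.
\end{lemma}
\begin{proof}
We use $c^*(b)=|b|$ throughout. For $\theta<1/3$, take $c(a)=|a|$, $a(s)=s$ and $b(s)=\emptyset$. The rates are $\theta$ and $0$, which suffices. Assume from now on that $\theta\ge1/3$.

Let $Z=(Z_{i,j})_{0\le i<L,\,j\in[L]}$ be a binary matrix. For $e\in\{0,1\}$, let $g_j^e(i):=i+\mathbf 1[e\ne Z_{i,j}]$. This function is non-decreasing in $i$. Identify a set $a$ with its indicator vector, and define its \emph{walk} by $y_0=0$ and $y_j=g_j^{a_j}(y_{j-1})$. Let $c_Z(a):=y_L$.

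The function $c_Z$ is a cost. Indeed, for $T=\{j_1<\dots<j_k\}$, prescribe $a_{j_i}\ne Z_{i-1,j_i}$ for all $i$. By induction, the walk is at height at least $i-1$ just before step $j_i$, and if it is at height exactly $i-1$ then it moves up. Hence $y_{j_i}\ge i$, and $c_Z(a)\ge k$.

Let $a(s)$ minimize $c_Z$ among the sets obtained from $s$ by deleting at most one point, and let $b(s):=s\setminus a(s)$. The second rate is at most $1/L$. To bound the first rate, draw $s\sim\mu_\theta$ and, independently, a uniformly random $Z$. Let $y_j$ be the walk of $s$, so that $\E[y_L]=L/2$. Let $y_j'$ be the lowest height after step $j$ among the walks of all the candidate sets. Then $c_Z(a(s))=y_L'$. By monotonicity,
\[
y_j'=\begin{cases}g_j^0(y'_{j-1})&\text{if }j\notin s,\\ \min\{g_j^1(y'_{j-1}),\,g_j^0(y_{j-1})\}&\text{if }j\in s.\end{cases}
\]
Let $D_j:=y_j-y_j'\ge0$. The bit $s_j$ and column $j$ of $Z$ are independent of the earlier steps. Given these steps, there are two cases.
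\begin{itemize}
\item If $D_{j-1}\ge1$, then $g_j^0(y_{j-1})\ge y'_{j-1}+1$, so $y_j'=g_j^{s_j}(y'_{j-1})$. The two walks read different entries of $Z$, and their increments are independent fair bits. Thus $D_j-D_{j-1}$ is $1$ or $-1$ with probability $1/4$ each, and is $0$ otherwise.
\item If $D_{j-1}=0$, then $D_j=0$ when $j\notin s$, and $y_j'=y_{j-1}$ when $j\in s$. Thus $D_j=1$ with probability $\theta/2$, and $D_j=0$ otherwise.
\end{itemize}
Write $p_j:=\P[D_j=0]$ and $\nu_j:=\E[D_j]$. Summing the expected increments gives $\nu_j=\frac\theta2\sum_{i<j}p_i$, which is non-decreasing in $j$, with $\nu_0=0$. In the same way,
\begin{align*}
\E[D_L^2]&=\sum_{j<L}\frac{1-p_j+\theta p_j}2=\frac L2-\frac{1-\theta}\theta\nu_L\ge\frac L2-2\nu_L,\\
\E[D_L^3]&=\frac32\sum_{j<L}\nu_j+\nu_L\le\frac{3L}2\nu_L.
\end{align*}
By the Cauchy--Schwarz inequality, $\E[D_L^2]\le\sqrt{\E[D_L]\E[D_L^3]}\le\nu_L\sqrt{3L/2}$. Hence, for $L\ge64$,
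\[
\nu_L\ge\frac L{\sqrt{6L}+4}\ge\frac{\sqrt L}3.
\]
It follows that some matrix $Z$ satisfies $\E_{s\sim\mu_\theta}[c_Z(a(s))]\le L/2-\sqrt L/3$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Suppose that $(\alpha,\beta)$ is attainable on average and that $\beta\le\kappa\alpha$. Fix $\zeta\in(0,1)$. By Theorem~\ref{thm:reduction}, for all large $d$ there is a complete pair on $\lfloor(1-\zeta)d/\alpha\rfloor$ points with dimensions at most $d$ and $\lfloor\kappa d\rfloor$. Hence the lower limit in the theorem is at least $1/\alpha$. We apply this observation twice.

First, by Lemma~\ref{lem:five} and the symmetrization in the proof of Theorem~\ref{thm:main}, at every $\theta$ there is a scheme with both rates at most $1/6$. There is also a scheme with rates at most $1/2$ and $0$: take $a(s)=s$, $b(s)=\emptyset$, $c^*(b)=|b|$, and the better of the costs $|a|$ and $|V\setminus a|$. Juxtapose these schemes so that the first occupies a fraction of the points approaching $3\kappa/(1+2\kappa)$. This shows that $\big(\frac1{2+4\kappa},\frac\kappa{2+4\kappa}\big)$ is attainable on average, and gives the bound $2+4\kappa$.

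If $\kappa\ge1/36$, then $4\kappa\ge\frac23\sqrt\kappa$ and the lower bound is proved. Otherwise, let $L:=\lceil3/\kappa\rceil$, so that $64\le L\le4/\kappa$, and let $(\alpha,\beta)$ be the pair in Lemma~\ref{lem:walk}. Then $\beta\le\kappa/3\le\kappa\alpha$, and
\[
\frac1\alpha\ge2+\frac4{3\sqrt L}\ge2+\frac23\sqrt\kappa.
\]

For the upper bound, take a complete pair on $n=U(d,d^*)$ points as in Lemma~\ref{lem:sets}. We may assume that $n>2d$. Sauer's lemma, together with Hoeffding's inequality for the binomial distribution, gives
\[
2^n\le|\cA||\cB|\le2^ne^{-(n-2d)^2/(2n)}\,(en/d^*)^{d^*}.
\]
Thus $(n-2d)^2\le2nd^*\ln(en/d^*)$. By Theorem~\ref{thm:main}, $n\le8.4d$, so the right-hand side is at most $17dd^*\ln(23d/d^*)$.
\end{proof}

\subsection{Proof Of The Sharp Capacity Limit}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $d^*\ge1$, there are $\phi$ and $x^*$ with $\phi(x^*)=0$. If $\cH$ shatters $x_1,\dots,x_d$, then the auxiliary losses shatter the examples $(x_i,x^*,0)$. Hence $d_a\ge d$. In addition, every training error of $\hat h$ is counted in $\eI$ or in $\eU$, so $\eE\le\eI+\eU$, as observed by \citet{SS23}. If $d^*\ge d$, it follows that
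\[
\sqrt{\eI\Rf(d^*)}+\sqrt{\eU\Rf(d_a)}\ge\big(\sqrt{\eI}+\sqrt{\eU}\big)\sqrt{\Rf(d)}\ge\sqrt{\eE\Rf(d)}.
\]
Adding $\eI+\eU\ge\eE$ and $\Rf(d_a)\ge\Rf(d)$ gives $\BP\ge\BE+\Rf(d^*)$.

Now let $1\le d^*<d$. Let $\cH$ consist of all binary functions on $\{0,\dots,d\}$ with $h(0)=0$. Let $\Phi$ consist of all binary functions on $\{0,\dots,d^*+1\}$ with $\phi(0)=0$ and $\phi(1)=1$. Their dimensions are $d$ and $d^*$. Draw examples $(0,Y,Y)$, where $Y$ is a fair bit. For every choice of $(\hat h,\hat\phi)$, we have $\eU=0$, and $\eI=\eE$ is the fraction of positive labels. Therefore,
\[
\BE-\BP=\sqrt{\eE}\,\big(\sqrt{\Rf(d)}-\sqrt{\Rf(d^*)}\big)+\Rf(d)-\Rf(d^*)-\Rf(d_a).
\]
With probability tending to one, $\eE\ge1/4$. On this event the first term is positive and of order $\sqrt{\log(m)/m}$, while the remaining terms are $O(\log(m)/m)$. The difference is thus positive for all large $m$.
\end{proof}

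\end{document}
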